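\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\EX{\mathbb{E}}
\def\Err{\mathscr{E}}
\def\bz{{\bf z}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Guaranteed Classification Needs Supervision:\\ The Label Complexity of Similarity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of $(\epsilon,\gamma,\tau)$-good similarity functions guarantees an accurate linear classifier once a good similarity is available. It does not say how much supervision is needed to obtain one. In this paper, we answer this question for linearly separable data in $\R^d$, up to a factor $d^{o(1)}$. We construct a single input distribution on $\{0,1\}^d$ with the following property. A learner that knows the distribution exactly, and may ask for $d^{1-o(1)}$ labels, cannot produce any similarity function or kernel with hinge error below $1-1/\ln d$, even at margin $\exp(-(\ln d)^{2-o(1)})$. Since $O(d)$ labels suffice to learn the classifier itself, learning a good similarity costs essentially as many labels as solving the whole problem. In particular, no representation built from unlabeled data gives all halfspaces an inverse-polynomial margin in hinge loss. Earlier super-polynomial bounds of this kind for halfspaces let the input distribution depend on the target. Our bound holds for every nonnegative convex loss. The proof shows that Forster's spectral bound for matrices of low sign-rank can fail by a super-polynomial factor after a vanishing fraction of the entries is deleted.
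\end{abstract}

\parindent=0cm

\section{Introduction}

Kernel machines and landmark methods see the data only through a similarity function. They fit a linear combination of similarity scores by minimizing a convex loss under a norm constraint, and they succeed when the similarity allows the labels to be predicted with a large margin. Balcan, Blum and Srebro \cite{BB,BBS} made this precise for arbitrary, possibly indefinite, similarities. If a similarity is $(\epsilon,\gamma,\tau)$-good, then a linear program finds a classifier with error close to $\epsilon$ from a sample of size polynomial in $1/\gamma$ and $1/\tau$. This leaves the question of where a good similarity comes from.

There are three possible sources. The similarity may be predefined. It may be fitted to unlabeled data, as in whitening, spectral embeddings and self-supervised pretraining. Or it may be learnt from labels. Bellet et al.\ \cite{Bellet} and Guo and Ying \cite{GY} analyzed the third route as a two-stage method: a bilinear similarity is first learnt by regularized minimization of the goodness criterion, and a linear classifier is then trained on it. For general matrix norms, Guo and Ying bounded the hinge error of the second stage by the empirical error of the first, plus a deviation term. Such a guarantee is conditional on the success of the first stage. It does not tell us whether that stage needs labels at all, or whether it is any easier than the classification problem it is meant to serve.

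These questions already arise for linearly separable data, and there are reasons to hope that unlabeled data are enough. Under every input distribution, halfspaces in $\R^d$ have statistical query dimension polynomial in $d$ \cite{Sherstov}, so the usual obstruction to a good kernel is absent. Moreover, the Forster transform \cite{Forster,DKT} uses no labels and gives every halfspace an inverse-polynomial margin on an inverse-polynomial fraction of the data. One might expect a richer nonlinear representation to handle the rest of the data as well.

In this paper, we show that no such representation exists. There is an input distribution under which every similarity built without labels has nearly trivial hinge error on some halfspace, unless the margin is super-polynomially small. The same is true for a similarity built with $d^{1-o(1)}$ labels, whereas $O(d)$ labels give small error at constant margin. The lower bound holds for all convex losses. It also applies to the two-stage method of \cite{GY}, with any matrix norm and any number of labels, on top of any unsupervised representation of polynomial size. Our main tool is an explicit family of halfspaces whose labels become almost orthogonal to any fixed feature once a vanishing fraction of the inputs is discarded.

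Section \ref{sec:main} formulates the problem and states the main theorems, with examples. Section \ref{sec:related} discusses related work. Section \ref{sec:spectral} constructs the hard family of halfspaces, and Section \ref{sec:lower} derives the bounds for similarity learning from it. Section \ref{sec:ptf} estimates the best margin for polynomial classifiers on the cube. Section \ref{sec:conclusion} concludes with open questions.

\section{Problem Formulation and Main Results}\label{sec:main}

We write $\N_n=\{1,\ldots,n\}$, and we use $C$ and $c$, with or without subscripts, for positive absolute constants. Inputs are drawn from a distribution $\rho_X$ on $\X\subseteq\R^d$. Unless stated otherwise, the label of $x$ is $y=\sgn\langle w,x\rangle$ for an unknown target $w$, with $\sgn 0=1$. There is no label noise. A \emph{convex loss} is a convex function $\ell:\R\to[0,\infty)$, and $\ell'(0)$ denotes any subgradient at the origin. For $f:\X\to\R$ let
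$$\Err^\ell(f)=\EX\,\ell\bigl(yf(x)\bigr),\qquad \Err(f)=\EX\bigl(1-yf(x)\bigr)_+ .$$
The zero predictor has error $\ell(0)$, which equals $1$ for the hinge loss.

\begin{definition}[\cite{BBS}]\label{def:good}
A similarity function $K:\X\times\X\to[-1,1]$ is $(\epsilon,\gamma,\tau)$-good in hinge loss if there is a function $\pi:\X\to[0,1]$ with $\EX\,\pi(x')\ge\tau>0$ such that $\Err(g/\gamma)\le\epsilon$, where
$$g(x)=\frac{\EX_{(x',y')}[\pi(x')y'K(x,x')]}{\EX\,\pi(x')}.$$
\end{definition}

Here $\pi(x')$ is the probability that $x'$ is a ``reasonable point'', and it may depend on the target. The landmarks $x'$ follow $\rho_X$, so even a predefined similarity adapts to the data to some extent. A short argument shows that this is not enough, even in the plane.

\begin{proposition}\label{prop:plane}
Let $K:\R^2\times\R^2\to[-1,1]$ be Borel measurable, and let $\epsilon<1$ and $\gamma,\tau>0$. There is a finitely supported problem, whose classes are separated by a line, for which $K$ is not $(\epsilon,\gamma,\tau)$-good.
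\end{proposition}

We therefore let the similarity depend on $\rho_X$ in an arbitrary way, and we charge only for information about the target.

\begin{definition}\label{def:learner}
A learner with $m$ labels knows $\rho_X$, has unlimited computing power, and has a random seed $\omega$ independent of $w$. Its output is determined by $\omega$ and a string in $\{0,1\}^m$. This string may be any measurable function of $(\omega,w)$.
\end{definition}

The seed can contain any number of unlabeled examples. The string can hold the labels of $m$ random or adaptively chosen points, or the answers to $m$ yes/no questions about pairs or triplets. The case $m=0$ is unsupervised learning. Set
$$R_d=\exp\Bigl(\frac{(\ln d)^2}{(\ln\ln d)^7}\Bigr),$$
which grows faster than every power of $d$. Our first main result is the following lower bound.

\begin{theorem}\label{thm:main}
For every sufficiently large $d$ there are a set $\X\subseteq\{0,1\}^d$, with uniform distribution $\rho_X$, and a random target $w\in\mathbb{Z}^d$ such that the following holds. Let $K$ be the similarity function output by any learner with
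\begin{equation}\label{eq:budget}
m\le d^{\,1-C/\ln\ln d}
\end{equation}
labels. Then, with probability at least $1-1/R_d$ over $w$ and the seed, $K$ is not $(\epsilon,\gamma,\tau)$-good for any
$$\epsilon<1-\frac1{\ln d}\qquad\text{and}\qquad \gamma\sqrt{\tau}\ge\frac1{R_d}.$$
\end{theorem}

The number of labels is optimal up to the factor $d^{o(1)}$, by the following standard observation.

\begin{proposition}\label{prop:upper}
Let $0<\epsilon,\delta<1$. For every $\rho_X$ and $w$, a sample of $O\bigl((d\ln(2/\epsilon)+\ln(2/\delta))/\epsilon\bigr)$ labeled examples suffices to produce an $(\epsilon,1/2,1)$-good similarity function with probability at least $1-\delta$.
\end{proposition}

Theorem \ref{thm:main} follows from a statement about general representations and general losses. A \emph{feature map} is a map $\phi$ from $\X$ to a real Hilbert space with $\EX\|\phi(x)\|^2\le1$. The predictors of margin $1/R$ over $\phi$ form the set
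$$\F_{\phi,R}=\bigl\{\langle a,\phi(\cdot)\rangle:\ \|a\|\le R\bigr\}.$$

\begin{theorem}\label{thm:general}
For the same $\rho_X$ and $w$ as in Theorem \ref{thm:main}, let $\phi$ be the feature map output by any learner satisfying (\ref{eq:budget}). With probability at least $1-1/R_d$, every $f\in\F_{\phi,R_d}$ and every convex loss $\ell$ satisfy
$$\Err^\ell(f)\ge\ell(0)-\frac{\ell(0)+|\ell'(0)|}{2\ln d}.$$
In particular,
\begin{equation}\label{eq:trivial}
\Err(f)\ge1-\frac1{\ln d}.
\end{equation}
\end{theorem}

The bound holds for all of $\F_{\phi,R_d}$ at once, so the predictor $f$ may be chosen with full knowledge of $w$. In the next two examples, ``the learner'' is any learner satisfying (\ref{eq:budget}), the later training may use any number of labels, and each conclusion holds with probability at least $1-1/R_d$.

\begin{example}\label{exm:kernel}
Suppose that $\sqrt p/r\le R_d$.
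\begin{enumerate}[(a)]
\item Let the learner output positive semi-definite kernels $K_1,\ldots,K_p$ with $K_i(x,x)\le1$. Then (\ref{eq:trivial}) holds for every $f$ of norm at most $1/r$ in the reproducing kernel Hilbert space of any convex combination of these kernels.
\item Let the learner output a similarity function $K$ and landmarks $x_1,\ldots,x_p$. Then (\ref{eq:trivial}) holds for every $f=\sum_j\alpha_jK(\cdot,x_j)$ with $\sum_j|\alpha_j|\le1/r$.
\end{enumerate}
\end{example}

\begin{example}\label{exm:GY}
Let the learner output $\Phi:\X\to\R^p$, and put $K_A(x,x')=\Phi(x)^TA\Phi(x')$ for symmetric $A$. Given a labeled sample $\bz$ of any size $M$, the method of \cite{GY} computes
$$A_\bz\in\arg\min_A\Bigl[\frac1M\sum_{i\in\N_M}\Bigl(1-\frac1{Mr}\sum_{j\in\N_M}y_iy_jK_A(x_i,x_j)\Bigr)_++\lambda\|A\|\Bigr]$$
and then fits $f_\bz=\sum_j\alpha_jK_{A_\bz}(x_j,\cdot)$ subject to $\sum_j|\alpha_j|\le1/r$. Let $\|\cdot\|_*$ be the dual norm and $X_*=\sup_{x,x'}\|\Phi(x')\Phi(x)^T\|_*$. Then $f_\bz$ satisfies (\ref{eq:trivial}) in each of the following cases.
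\begin{enumerate}[(a)]
\item The matrix norm is arbitrary and $\sqrt p\,X_*/(\lambda r)\le R_d$.
\item The matrix norm is the Frobenius or trace norm, $p$ is arbitrary, and $X_*/(\lambda r)\le R_d$.
\end{enumerate}
\end{example}

Our second main result concerns the uniform distribution on $\{0,1\}^n$, with labels given by the sign of a polynomial of degree at most $D$. Let $R_\epsilon(n,D)$ be the infimum of all $R$ for which some feature map $\phi$ has the following property: for every such labeling, $\F_{\phi,R}$ contains a predictor with hinge error at most $\epsilon$.

\begin{theorem}\label{thm:ptf}
Let $0<\epsilon\le1/2$, let $D$ be sufficiently large, and let $D^{20}\le n\le2^D$. Then
$$n^{cD^2/(\ln D)^3}\le R_\epsilon(n,D)\le n^{CD^2/\epsilon^4}.$$
\end{theorem}

These classifiers are linear in at most $(n+1)^D$ features, yet for fixed $\epsilon$ the best margin is $n^{-D^{2+o(1)}}$. The lower bound is the new part. The upper bound is a routine consequence of the recent proof of the asymptotic Gotsman--Linial conjecture \cite{OpenAI}, on which none of our lower bounds depend.

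Two remarks clarify the scope of these results. First, the exponent $2$ in the definition of $R_d$ is exact for our distribution: Section \ref{sec:ptf} gives an unsupervised feature map with small hinge error at margin $\exp(-O((\ln d)^2))$. We do not know whether other distributions are harder. Second, the lower bounds concern convex losses, which are what the guarantees in \cite{BBS,Bellet,GY} control. They make no claim about the number of margin violations, or about the misclassification error of a predictor whose convex loss is large.

\section{Related Work}\label{sec:related}

The limits of embedding a concept class into large-margin halfspaces were first studied by Ben-David, Eiron and Simon \cite{BES}. Halfspaces over $\{0,1\}^d$ are themselves known to need an exponentially small margin in any embedding \cite{GHR,Sherstov,BVW}. Daniely and Feldman \cite{DF} deduced lower bounds for statistical query algorithms whose label-dependent queries are fixed in advance. In all these bounds the hard input distribution is chosen as a function of the target, and the embedding is not allowed to depend on it. They therefore do not cover a similarity fitted to unlabeled data. In Theorem \ref{thm:main} one known distribution serves for all targets.

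For a known distribution, Balcan et al.\ \cite{BBS} proved that $M$ pairwise uncorrelated targets force every kernel to have margin $O(M^{-1/2})$ in hinge loss. Kamath, Montasser and Srebro \cite{KMS} defined the distribution-dependent probabilistic margin complexity ${\sf mc}^{\rho_X,\ell}_\epsilon$. They showed that it governs norm-based guarantees for kernel learning with a known input distribution, and they obtained lower bounds through the statistical query dimension. For halfspaces these methods give only polynomial lower bounds, while the general upper bound in \cite{KMS} is $Cd(C/\epsilon)^d$. In their notation, the case $m=0$ of Theorem \ref{thm:general} gives
$$\sup_{\rho_X}\ {\sf mc}^{\rho_X,{\rm hinge}}_\epsilon(\text{halfspaces over }\{0,1\}^d)\ge R_d$$
for every fixed $\epsilon<1$ and large $d$. To our knowledge, no super-polynomial lower bound on this quantity was known.

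Other negative results involve label noise or two-sided approximation. The bounds for convex surrogates in \cite{BLSS,DLS} concern data that are not separable. Diakonikolas et al.\ \cite{DKPZ} showed that approximating threshold functions of degree $D$ in Gaussian $L^1$ can require degree $\Omega(D^2)$. Such results constrain the absolute and squared losses, but not the hinge loss, which does not penalize large predictions of the correct sign. In our problems a predictor in the original $d$ features has hinge error zero, so a lower bound on dimension or degree alone cannot give Theorem \ref{thm:general}.

Forster \cite{Forster} proved that a sign matrix realized by halfspaces in $\R^d$ has normalized spectral norm at least $1/d$. Razborov and Sherstov \cite{RS} showed that, up to a constant factor, this survives the deletion of a fraction $1/(2d)$ of the entries. The Forster transform similarly gives an unsupervised feature map with hinge error $1-\Omega(1/d)$, see \cite{DKT}. Our Theorem \ref{thm:spectral} shows that deleting a fraction $o(1)$ of each row can reduce the norm to $\exp(-(\ln d)^{2-o(1)})$.

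Two ingredients of our construction are borrowed. The first is a polynomial of degree about $\sqrt k$ that detects the parity of $k$ bits on typical inputs. It goes back to Aspnes et al.\ \cite{ABFR}; see \cite{AW,BHKR} for related low-rank approximations of the Hadamard matrix. The second is Beigel's alternating decision list \cite{Beigel}, whose level-by-level amplification of hardness was developed in \cite{BVW,Thaler}. What is new is a certificate of hardness that is \emph{uniform on almost all inputs}. This is what allows the input distribution to be fixed and revealed.

\section{Spectral Bounds for Linearly Separable Problems}\label{sec:spectral}

In this section, we construct the hard family of classifiers. Expectations over finite sets are uniform. For a real matrix $\Psi$ indexed by $V\times U$, with largest singular value $\sigma_{\max}(\Psi)$, define the normalized spectral norm
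$$\nn{\Psi}=\frac{\sigma_{\max}(\Psi)}{\sqrt{|V||U|}}.$$
Its elementary properties are collected in Lemma \ref{lem:norm} in the Appendix.

\begin{theorem}\label{thm:spectral}
Let $B\ge128$, $k$ and $n_0$ be positive integers with $\binom{n_0}{k}\ge2^B$. Put $s=\lceil2\log_2B\rceil$ and $U=\{0,1\}^{B^3sn_0}$. There are a finite set $V$, a function $\kappa:V\times U\to\{0,1\}$, and integer polynomials $P_v$ $(v\in V)$ of degree at most $4s^{3/2}\sqrt k$ with no zeros on $U$, such that
\begin{enumerate}[(a)]
\item $\EX_u\,\kappa(v,u)\ge1-4/B$ for every $v\in V$;
\item the matrix $\psi(v,u)=\kappa(v,u)\sgn P_v(u)$ satisfies $\nn{\psi}\le2^{-B/3}$.
\end{enumerate}
\end{theorem}

The classifier will run through a long list of tests, each of which rarely fires, and return the parity of the position of the first test that does. A test fires on a pseudorandom event, and very occasionally outside it. We discard the inputs decided by these exceptional firings. Each pseudorandom event can then be replaced by its mean, and the alternating signs make the resulting sum telescope. The first $B$ tests are used to cancel what is left.

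{\bf Proof of Theorem \ref{thm:spectral}:} We proceed in four steps.

{\bf Step 1: a single test.} Let $V_0$ be the family of $k$-element subsets of $\N_{n_0}$, and let $U_0=\{0,1\}^{n_0}$. For $S\in V_0$ and $\xi\in U_0$ put $T(S,\xi)=\sum_{i\in S}\xi_i$. The rows of the sign matrix $(-1)^T$ are orthogonal. Hence
\begin{equation}\label{eq:parity}
\nn{(-1)^T}=|V_0|^{-1/2}\le2^{-B/2}.
\end{equation}
Let $W=\sqrt{ks}$ and
$$Q(t)=\prod_{a\in2\mathbb{Z},\ |a-k/2|\le W}(t-a)^2 .$$
This is a nonnegative integer polynomial of degree at most $2(W+1)\le4W$, and it is positive at every odd integer. For each fixed $S$, the variable $T$ is binomial with parameters $k$ and $1/2$. If $Q(T)>0$, then $T$ is odd or $|T-k/2|>W$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:hoeffding}
\Pr_\xi\bigl(Q(T)>0\bigr)\le\tfrac12+2e^{-2s}.
\end{equation}

On $V_0^s\times U_0^s$, let $T_1,\ldots,T_s$ be the copies of $T$ in the $s$ coordinates, and define
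$$G=\prod_{i\in\N_s}Q(T_i),\qquad N={\bf 1}[G>0],\qquad H=\prod_{i\in\N_s}\frac{1-(-1)^{T_i}}2 .$$
The function $H$ indicates that all $T_i$ are odd, so $H\le N$. Every row of $H$ has mean $q=2^{-s}$, where $1/(2B^2)<q\le1/B^2$. All rows of $N$ have the same mean $\nu$. By (\ref{eq:hoeffding}), together with $e^{-2s}\le B^{-4}$ and $4s\le B^3$,
\begin{equation}\label{eq:nu}
q\le\nu\le q(1+4e^{-2s})^s\le qe^{1/B}\le\frac2{B^2}.
\end{equation}
Expanding the product that defines $H$ gives
$$H-q=q\sum_{\emptyset\ne I\subseteq\N_s}(-1)^{|I|}\prod_{i\in I}(-1)^{T_i}.$$
There are fewer than $1/q$ summands. Each has norm at most $2^{-B/2}$, by (\ref{eq:parity}) and Lemma \ref{lem:norm}(b). Thus
\begin{equation}\label{eq:H}
\nn{H-q}\le2^{-B/2}.
\end{equation}

{\bf Step 2: the classifiers.} Let $L=B^3$ and $V=(V_0^s)^L$, and identify $U$ with $(U_0^s)^L$. We call the $L$ coordinates \emph{levels}, and write $G_j,N_j,H_j$ for the copies of $G,N,H$ at level $j$. Put $G_{L+1}=1$, and let $j^*=j^*(v,u)$ be the first index with $G_{j^*}>0$. With $\Gamma=\max G\ge1$, define
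$$P_v(u)=\sum_{j=1}^{L+1}(-1)^j(\Gamma+1)^{L+1-j}G_j(v,u).$$
This is an integer polynomial in $u$ of degree at most $4sW=4s^{3/2}\sqrt k$. The term with index $j^*$ has absolute value at least $(\Gamma+1)^{L+1-j^*}$. The absolute values of the later terms add up to at most $(\Gamma+1)^{L+1-j^*}-1$. Hence $P_v(u)\ne0$ and
\begin{equation}\label{eq:label}
\sgn P_v(u)=(-1)^{j^*}.
\end{equation}

{\bf Step 3: the retained inputs.} Let $Z_j=\prod_{i<j}(1-N_i)$, which indicates that $j^*\ge j$. Define
$$b=\sum_{j=B+1}^{L}(-1)^{j-B-1}\prod_{B<i<j}(1-N_i).$$
This is the alternating sum of a nonincreasing sequence of zeros and ones that starts with a one. So $b\in\{0,1\}$, and $b$ depends only on the levels after $B$. Put
$$b_j=b\prod_{j<i\le B}N_i\quad(0\le j\le B),\qquad b_j=1\quad(B<j\le L),$$
and
$$\kappa=\sum_{j\in\N_L}Z_jb_jH_j .$$
Since $Z_jH_j\le Z_jN_j={\bf 1}[j^*=j]$, only the term with $j=j^*$ can be nonzero. Therefore $\kappa\in\{0,1\}$ and, by (\ref{eq:label}),
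\begin{equation}\label{eq:psi}
\psi=\sum_{j\in\N_L}(-1)^jZ_jb_jH_j .
\end{equation}
For fixed $v$ the levels are independent. Keeping only the terms with $j>B$, we get
$$\EX_u\,\kappa\ge\sum_{j=B+1}^L(1-\nu)^{j-1}q=\frac q\nu\Bigl[(1-\nu)^B-(1-\nu)^L\Bigr].$$
By (\ref{eq:nu}) we have $q/\nu\ge1-1/B$ and $(1-\nu)^B\ge1-2/B$. Also $(1-\nu)^L\le e^{-qL}\le e^{-B/2}\le1/B$. Hence $\EX_u\kappa\ge(1-1/B)(1-3/B)$, which proves (a).

{\bf Step 4: cancellation.} We claim that
\begin{equation}\label{eq:telescope}
\sum_{i=j}^L(-1)^iZ_ib_i=(-1)^jZ_jb_{j-1}\qquad(1\le j\le B+1).
\end{equation}
For $j=B+1$ this follows from the definition of $b=b_B$. Suppose that it holds for $j+1$, where $j\le B$. Then the left side for $j$ equals
$$(-1)^j(Z_j-Z_{j+1})b_j=(-1)^jZ_jN_jb_j=(-1)^jZ_jb_{j-1}.$$
This proves the claim by downward induction.

Now write $H_j=(H_j-q)+q$ in (\ref{eq:psi}) and apply (\ref{eq:telescope}) with $j=1$. We obtain the identity
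\begin{equation}\label{eq:identity}
\psi=\sum_{j\in\N_L}(-1)^jZ_jb_j(H_j-q)\;-\;q\,b\prod_{i\in\N_B}N_i .
\end{equation}
The factor $Z_jb_j$ is bounded by one and does not depend on level $j$, while $H_j-q$ depends on level $j$ only. By Lemma \ref{lem:norm}(b) and (\ref{eq:H}), each of the $L$ summands has norm at most $2^{-B/2}$. By Lemma \ref{lem:norm}(a), the last term has norm at most $\nu^{B/2}\le2^{-B/2}$. Consequently
$$\nn{\psi}\le(B^3+1)2^{-B/2}\le2^{-B/3},$$
since $B^3+1\le2^{B/6}$ for $B\ge128$. This proves (b). \hfill$\Box$

\section{Label Complexity of Similarity Learning}\label{sec:lower}

In this section, we turn the spectral bound into a bound on the error and then account for the labels. The following lemma is the only place where convexity is used.

\begin{lemma}\label{lem:convex}
Let $\ell$ be a convex loss, let $f=\langle a,\phi(\cdot)\rangle$, and let $\kappa$ be a $\{0,1\}$-valued function of the input. Under any finitely supported distribution,
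$$\EX\,\ell(yf)\ge\ell(0)\,\EX\kappa-|\ell'(0)|\,\|a\|\,\bigl\|\EX[\kappa y\phi]\bigr\| .$$
\end{lemma}
\begin{proof}
Nonnegativity and convexity give $\ell(yf)\ge\kappa\,\ell(yf)\ge\kappa\bigl(\ell(0)+\ell'(0)yf\bigr)$. Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

Apply Theorem \ref{thm:spectral} with $k=B$ and $n_0=2B$, so that there are $2B^4s$ variables. Let $\mu(u)\in\{0,1\}^{d_B}$ list all multilinear monomials in $u$ of degree at most $4s^{3/2}\sqrt B$, including the constant one. Then
\begin{equation}\label{eq:dB}
\ln d_B\le4s^{3/2}\sqrt B\,\ln(2B^4s+1)\le C_0\sqrt B\,(\ln B)^{5/2},
\end{equation}
and on $U$ we have $P_v(u)=\langle w_v,\mu(u)\rangle$ for some $w_v\in\mathbb{Z}^{d_B}$.

We use $m\ge1$ independent copies of this problem. Split $\R^{md_B}$ into $m$ blocks. For $(t,u)\in\N_m\times U$, let $x(t,u)$ equal $\mu(u)$ in block $t$ and zero elsewhere. These points are distinct. Let $\X$ be the set of them, with uniform distribution $\rho_X$. Draw $v^1,\ldots,v^m$ independently and uniformly from $V$, and set $w=(w_{v^1},\ldots,w_{v^m})$. The label of $x(t,u)$ is then $\sgn P_{v^t}(u)$.

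\begin{theorem}\label{thm:blocks}
In this problem, let $\phi$ be the feature map output by any learner with $m$ labels. With probability at least $1-2^{-B/8}$, every convex loss $\ell$, every $R>0$ and every $f\in\F_{\phi,R}$ satisfy
$$\Err^\ell(f)\ge\Bigl(1-\frac{12}B\Bigr)\ell(0)-|\ell'(0)|\,R\,2^{-B/6}.$$
\end{theorem}

\begin{proof}
Condition on the seed. The output then belongs to a list of at most $2^m$ feature maps, and this list does not depend on $v^1,\ldots,v^m$. Fix $\phi$ in the list. Put $\theta=2^{-B/3}$ and
$$\sigma_t^2=\EX_u\|\phi(x(t,u))\|^2,\qquad \beta_t=\bigl\|\EX_u\,\psi(v^t,u)\phi(x(t,u))\bigr\| .$$
Call block $t$ \emph{exposed} if $\beta_t>\sqrt\theta\,\sigma_t$. By Theorem \ref{thm:spectral}(b) and Lemma \ref{lem:norm}(c), we have $\EX\beta_t^2\le\theta^2\sigma_t^2$. By Markov's inequality, each block is exposed with probability at most $\theta$. (If $\sigma_t=0$, it is never exposed.) These events are independent.

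Let $h=\lceil8m/B\rceil$. The probability that at least $h$ blocks are exposed is at most
$$\binom mh\theta^h\le\Bigl(\frac{em\theta}h\Bigr)^h\le(B\theta)^h\le2^{-Bh/4}\le2^{-m-B/8}.$$
Here we used $B\le2^{B/12}$, and then $Bh/8\ge m$ and $h\ge1$. Take a union bound over the list. With probability at least $1-2^{-B/8}$, every map in the list, and in particular the output, has fewer than $8m/B$ exposed blocks.

Assume this event, and let $f\in\F_{\phi,R}$. On an exposed block the conditional error of $f$ is nonnegative. On any other block $t$, Lemma \ref{lem:convex} with $\kappa(v^t,\cdot)$ and Theorem \ref{thm:spectral}(a) show that it is at least
$$\Bigl(1-\frac4B\Bigr)\ell(0)-|\ell'(0)|\,R\sqrt\theta\,\sigma_t .$$
Now average over $t$. We have $\frac1m\sum_t\sigma_t\le(\EX\|\phi\|^2)^{1/2}\le1$ and $(1-8/B)(1-4/B)\ge1-12/B$, so the theorem follows.
\end{proof}

{\bf Proof of Theorem \ref{thm:general}:} Take $B=\lceil8\log_2R_d\rceil$. For large $d$ we have $B\ge128$, $\sqrt B=O(\ln d/(\ln\ln d)^{7/2})$ and $\ln B\le2\ln\ln d$. So (\ref{eq:dB}) gives $d_B\le d^{\,C/\ln\ln d}$ for a suitable $C$, which we take as the constant in (\ref{eq:budget}).

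Use $m_0=\lfloor d/d_B\rfloor\ge1$ blocks, and pad the inputs and the target with zeros to reach dimension $d$. An integer $m$ satisfying (\ref{eq:budget}) is at most $m_0$, so Theorem \ref{thm:blocks} applies. Its failure probability is $2^{-B/8}\le1/R_d$. Finally, for large $d$, both $12/B$ and $R_d2^{-B/6}\le R_d^{-1/3}$ are at most $1/(2\ln d)$. \hfill$\Box$

{\bf Proof of Theorem \ref{thm:main}:} Given $K$, define $\phi(x)=K(x,\cdot)\in L^2(\rho_X)$. This is a feature map, and it is determined by $K$ and $\rho_X$. Suppose that $K$ is $(\epsilon,\gamma,\tau)$-good, with $\pi$ and $g$ as in Definition \ref{def:good}. Then $g/\gamma=\langle a,\phi(\cdot)\rangle$ for $a(x')=\pi(x')y'/(\gamma\,\EX\pi)$, and
$$\|a\|^2=\frac{\EX\pi^2}{\gamma^2(\EX\pi)^2}\le\frac1{\gamma^2\tau}.$$
If $\gamma\sqrt\tau\ge1/R_d$, then $g/\gamma\in\F_{\phi,R_d}$. On the event of Theorem \ref{thm:general} this forces $\epsilon\ge1-1/\ln d$. \hfill$\Box$

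For each example it suffices to exhibit a feature map $\phi$, determined by the learner's output, such that all the predictors in question lie in $\F_{\phi,R_d}$.

{\bf Proof of Example \ref{exm:kernel}:} For (a), let $\phi_i$ be the canonical feature map of $K_i$, and put $\phi=p^{-1/2}(\phi_1,\ldots,\phi_p)$. A function of norm at most $1/r$ for the convex combination $\sum_i\eta_iK_i$ has the form $\sum_i\sqrt{\eta_i}\langle a_i,\phi_i\rangle$ with $\sum_i\|a_i\|^2\le r^{-2}$. It therefore lies in $\F_{\phi,\sqrt p/r}$. For (b), take $\phi(x)=p^{-1/2}(K(x,x_j))_{j\in\N_p}$ and use $\|\alpha\|_2\le\|\alpha\|_1$. \hfill$\Box$

{\bf Proof of Example \ref{exm:GY}:} We may assume that $\Phi$ is not identically zero. Comparison with $A=0$ gives $\|A_\bz\|\le1/\lambda$, and so $|f_\bz|\le X_*/(\lambda r)$ on $\X$.

For (a), let $e_1,\ldots,e_{p'}$ be an orthonormal basis in $L^2(\rho_X)$ of the span of the coordinates of $\Phi$, and put $\phi=(e_1,\ldots,e_{p'})/\sqrt{p'}$. Since $f_\bz$ lies in this span and $p'\le p$, it belongs to $\F_{\phi,R}$ with $R=\sqrt p\,X_*/(\lambda r)$.

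For (b), we have $X_*=\sup_x\|\Phi(x)\|_2^2$, and $\|A_\bz\|$ dominates the operator norm of $A_\bz$. Take $\phi=\Phi/\sqrt{X_*}$ and $a=\sqrt{X_*}\,A_\bz\sum_j\alpha_j\Phi(x_j)$. Then $f_\bz=\langle a,\phi\rangle$ and $\|a\|\le X_*/(\lambda r)$. \hfill$\Box$

It remains to treat the two extreme cases: a learner with enough labels, and a similarity that is fixed in advance.

{\bf Proof of Proposition \ref{prop:upper}:} Let $\hat y$ be a halfspace consistent with the sample. By the bound of \cite{BEHW} for classes of VC dimension $d$, its misclassification error $\eta$ is at most $\epsilon/4$ with probability at least $1-\delta$. Take $K(x,x')=\hat y(x)\hat y(x')$ and $\pi\equiv1$. Then $g=(1-2\eta)\hat y$ with $1-2\eta\ge1/2$. The hinge loss of $2g$ is zero where $\hat y=y$ and at most $3$ elsewhere. Hence $\Err(2g)\le3\eta\le\epsilon$. \hfill$\Box$

{\bf Proof of Proposition \ref{prop:plane}:} Put $F(x')=\EX_{(x,y)}[yK(x,x')]$. If $K$ is $(\epsilon,\gamma,\tau)$-good, then
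\begin{equation}\label{eq:plane}
1-\epsilon\le\frac{\EX[yg(x)]}{\gamma}\le\frac{\EX|F(x')|}{\gamma\tau}.
\end{equation}
Fix an integer $M>1/((1-\epsilon)\gamma\tau)$. For $(a,b)\in[0,1]^2$ and $0<h\le1$, consider the uniform distribution on the $2M$ points $(i,ai+b+yh)$ with label $y$, where $i\in\N_M$ and $y=\pm1$. The classes are separated by a line, and
$$F(x')=\frac1{2M}\sum_{i\in\N_M}\Bigl[K\bigl((i,ai+b+h),x'\bigr)-K\bigl((i,ai+b-h),x'\bigr)\Bigr].$$
Draw $(a,b)$ uniformly, and let $x'=(j,aj+b+y'h)$. The term $i=j$ contributes at most $1/M$ in absolute value. For $i\ne j$, the pair $(ai+b,\,aj+b+y'h)$ has density at most one and lies in $[-1,M+2]^2$. By the continuity of translations in $L^1$, the expected absolute value of the $i$-th bracket tends to zero as $h\to0$. Hence $\EX|F(x')|<(1-\epsilon)\gamma\tau$ for some $a$, $b$ and $h$, and (\ref{eq:plane}) fails. \hfill$\Box$

\section{Estimating the Margin of Polynomial Classifiers}\label{sec:ptf}

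We now prove Theorem \ref{thm:ptf}, and then show that the exponent in $R_d$ is exact for our distribution.

{\bf Proof of Theorem \ref{thm:ptf}:} For the lower bound, let $0<c_1<1$ be a small constant and set
$$n_0=\lfloor\sqrt n\rfloor,\qquad k=\Bigl\lfloor\frac{c_1D^2}{(\ln D)^3}\Bigr\rfloor,\qquad B=\Bigl\lfloor\frac k4\log_2n\Bigr\rfloor .$$
For large $D$ we have $128\le B\le D^3$. Since $k\le n^{1/10}$, we also have
$$\binom{n_0}k\ge(n_0/k)^k\ge n^{k/4}\ge2^B.$$
Thus Theorem \ref{thm:spectral} applies, with $s\le6\log_2D+1$. If $c_1$ is small enough, its polynomials have degree at most $D$. They involve $B^3sn_0\le D^{10}\sqrt n\le n$ variables. Adding unused variables does not increase $\nn\psi$, by Lemma \ref{lem:norm}(b).

Let $\phi$ be any feature map on $\{0,1\}^n$. By Lemma \ref{lem:norm}(c), some $v$ satisfies $\|\EX_u\psi(v,u)\phi(u)\|\le2^{-B/3}$. For the labels $\sgn P_v$, Lemma \ref{lem:convex} gives
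$$\Err(f)\ge1-\frac4B-R\,2^{-B/3}\qquad\text{for all } f\in\F_{\phi,R}.$$
Hinge error at most $1/2$ therefore requires $R\ge2^{B/3}/4\ge n^{cD^2/(\ln D)^3}$.

For the upper bound, let $\Delta=\lceil576D^2/\epsilon^4\rceil$. Let $p$ be the number of Walsh characters of degree at most $\Delta$, and let $\phi$ be the vector of these characters divided by $\sqrt p$. Given a labeling $y$ of degree at most $D$, let $f$ be its orthogonal projection onto their span. Then $f\in\F_{\phi,\sqrt p}$. By Lemma \ref{lem:GL},
$$\Err(f)\le\EX|y-f|\le\bigl(24D/\sqrt\Delta\bigr)^{1/2}\le\epsilon .$$
Finally, $\sqrt p\le(n+1)^{\Delta/2}\le n^\Delta$. \hfill$\Box$

The argument for the upper bound works for all $1\le D\le n$. Apply it in each block of the distribution used in Theorem \ref{thm:main}, with $D=\lfloor4s^{3/2}\sqrt B\rfloor$. On one block, every halfspace is the sign of a polynomial of degree at most $D$. A set of at most $\Delta$ variables is a union of $\lceil\Delta/D\rceil$ sets of size at most $D$, so $p\le d^{\lceil\Delta/D\rceil}$. Also $2^D\le d$. Place the feature maps of the blocks in mutually orthogonal spaces. This gives an unsupervised feature map under which every halfspace has hinge error at most $\epsilon$ with
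$$R\le\sqrt{dp}\le\exp\bigl(C(\ln d)^2/\epsilon^4\bigr).$$
Together with Theorem \ref{thm:general}, this shows that for each fixed $0<\epsilon<1$ the best unsupervised margin under this distribution is $\exp(-(\ln d)^{2+o(1)})$.

\section{Conclusion}\label{sec:conclusion}

We studied how much supervision is needed before a similarity function can guarantee classification. For linearly separable data in $\R^d$, the number of labels needed to reach an inverse-polynomial margin in hinge loss is $d^{1-o(1)}$ in the worst case, even when the input distribution is known. This is essentially the cost of learning the classifier. Below that number, no choice of similarity, kernel or convex loss gives more than a vanishing advantage over the zero predictor.

Three questions remain open. The first is whether every distribution admits an unsupervised similarity with quasi-polynomial margin for all halfspaces; the best general bound we know is exponential \cite{KMS}. The second is whether the number of labels in Theorem \ref{thm:main} can be raised to $\Omega(d)$ for inverse-polynomial margins. The third is whether a super-polynomial lower bound holds for halfspaces when one only counts margin violations. Lemma \ref{lem:convex} does not apply there, so a different argument would be needed.

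\section*{Appendix}

We collect here the auxiliary facts used above.

\begin{lemma}\label{lem:norm}
Let $\Psi$ be a real matrix indexed by $V\times U$.
\begin{enumerate}[(a)]
\item $\nn\Psi\le(\EX_{v,u}\Psi(v,u)^2)^{1/2}$.
\item If $V=V_1\times V_2$, $U=U_1\times U_2$ and $\Psi(v,u)=\Psi_1(v_1,u_1)\Psi_2(v_2,u_2)$ with $|\Psi_2|\le1$, then $\nn\Psi\le\nn{\Psi_1}$.
\item For every map $\phi$ from $U$ to a Hilbert space,
$$\EX_v\bigl\|\EX_u\Psi(v,u)\phi(u)\bigr\|^2\le\nn\Psi^2\,\EX_u\|\phi(u)\|^2 .$$
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) says that the spectral norm is at most the Frobenius norm. The spectral norm is multiplicative under Kronecker products, so (b) follows from (a) applied to $\Psi_2$. For real-valued $\phi$, part (c) is the inequality $\|\Psi\phi\|_2\le\sigma_{\max}(\Psi)\|\phi\|_2$ after normalization. In general, sum this over an orthonormal basis of the span of $\phi(U)$.
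\end{proof}

The last lemma is used only for the upper bounds in Section \ref{sec:ptf}.

\begin{lemma}\label{lem:GL}
Let $y$ be the sign of a polynomial of degree at most $D$ on $\{0,1\}^n$, and let $\Delta\ge2$ be an integer. Let $f$ be the orthogonal projection of $y$, under the uniform distribution, onto the polynomials of degree at most $\Delta$. Then $\EX(y-f)^2\le24D/\sqrt\Delta$.
\end{lemma}
\begin{proof}
By \cite{OpenAI}, every such function of $n$ variables has average sensitivity at most $8D\sqrt n$; for $D>n$ this is trivial. The class is closed under negation and identification of variables. Peres's reduction \cite[Theorem 5.35]{OD} therefore bounds its noise sensitivity at rate $1/\Delta$ by $8D/\sqrt\Delta$. The Fourier weight above degree $\Delta$ is at most three times this noise sensitivity \cite[Proposition 3.3]{OD}.
\end{proof}

\end{document}
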